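# Walls, degrees of freedom, and the complexity of relative position calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consistency problem for relative position calculi with semialgebraic relations. A *wall* is a partition of the $k$-tuples of geometric objects, invariant under rigid motions, into two nonempty open sets and their common boundary. We show that consistency over the three relations of any wall is complete for $\exists\mathbb R$, the existential theory of the reals, when the objects are points in dimension at least two, or directed lines or oriented hyperplanes in dimension at least three.

For directed lines in the plane we prove a dichotomy. Consider a similarity-invariant calculus that refines Isli's coarse algebra and whose atoms form a stratification into connected analytic manifolds. Consistency is NP-complete if the atoms are given by linear conditions on angles and separate linear conditions on offsets. Otherwise it is $\exists\mathbb R$-complete.

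Both results follow from a hardness criterion that assumes no addition, constants or collinearity relation.

*Keywords:* Spatial reasoning, Qualitative reasoning, Constraint satisfaction, Directed lines, Existential theory of the reals.

## 1 Introduction

Qualitative Spatial Reasoning (QSR) describes a scene with finitely many relations, in the hope of replacing geometric computation by symbolic propagation. For relative position this hope has been tested one calculus at a time, usually with a negative outcome [7, 13, 18, 20].

Isli's work on directed lines of the plane (*d-lines*) [10] is an exception. It treats the two degrees of freedom of a d-line, rotational and translational, separately. This yields a ternary algebra $\mathcal{PA}_t$ and a coarser one, $c\mathcal{PA}_t$, for which Isli shows that propagation decides atomic networks. The paper ends by proposing an extension to three dimensions. Two questions arise:

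1. How much can be added to $c\mathcal{PA}_t$ before the problem becomes as hard as general real algebra?
2. Can any choice of relations achieve something similar for lines in space, or for points?

We answer both for infinite classes of semialgebraic calculi of arbitrary arity.

1. **Points, and lines in space** (Theorem 2, Corollary 1). Take points of $\mathbb R^n$ with $n\ge2$, or directions, directed lines or oriented hyperplanes of $\mathbb R^n$ with $n\ge3$. Let a calculus be invariant under rigid motions and contain the closure of each of its relations. If two of its atoms have nonempty interior, its consistency problem is $\exists\mathbb R$-complete.
2. **Lines in the plane** (Theorem 3). A stratified, similarity-invariant refinement of $c\mathcal{PA}_t$ is NP-complete if it constrains the two degrees of freedom separately and linearly. Otherwise it is $\exists\mathbb R$-complete.
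3. **Real numbers** (Corollary 3). The order of $\mathbb R$, together with one semialgebraic relation with empty interior, gives an $\exists\mathbb R$-complete problem if the relation contains the graph of an analytic function that is nowhere of the form $h(g_1(x_1)+\dots+g_n(x_n))$.

Unless $\mathrm{NP}=\exists\mathbb R$, separating the degrees of freedom is therefore the only way for such a planar calculus to stay in NP.

Sections 2 and 3 give background. Section 4 proves the hardness criterion, which Sections 5 and 6 apply to walls and to d-lines. Section 7 draws consequences, Section 8 discusses related work, and Section 9 concludes.

### The idea: multiplication from tangents

Composing curves multiplies their slopes. Peterzil and Starchenko [16] use this to define a field from a nonlinear family of curves, with arbitrary first-order formulas. A constraint network has only conjunction and existential quantification. We show that these suffice to compare slopes, because on a convex or concave curve the tangent lies between a left chord and a right chord.

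A second difficulty is that a network cannot name a small region in which the curves behave well. We therefore study all solutions of the infinite network that describes the whole universe, and show that each is well behaved somewhere. Compactness then supplies a finite network with the same effect.

## 2 Constraint satisfaction problems

### 2.1 Languages and calculi

A *language* is a finite set $\Gamma$ of relations on a universe $U$. Throughout, $U$ and the relations are semialgebraic and defined with real algebraic coefficients.

A *network* is a finite conjunction of constraints $R(x_1,\dots,x_k)$ with $R\in\Gamma$. Variables may be repeated. The problem $\mathrm{CSP}(\Gamma)$ asks whether a given network has a solution. It belongs to $\exists\mathbb R$, the class of problems reducible in polynomial time to the existential theory of the reals [17]. A *pp formula* is an existentially quantified conjunction of constraints and equalities.

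**Definition 1.** A *calculus* is a finite partition of $U^k$ into *atoms*. Its relations are the unions of atoms. It is:

1. *closed* if the topological closure of every relation is a relation;
2. *stratified* if, in addition, every atom is a connected analytic submanifold of $U^k$.

### 2.2 Semialgebraic geometry

The letter $K$ denotes a real closed field containing $\mathbb R$, and $X(K)$ is the extension of a semialgebraic set $X$. A semialgebraic subset of a manifold is *thin* if it has empty interior, or equivalently smaller dimension.

We freely use cell decomposition, stratification, dimension theory, Sard's theorem, the transfer principle, and elementary calculus over $K$ [4]. Over $K$, "connected" means semialgebraically connected. We also need two facts.

**Fact 1** [2]. Fix a semialgebraic set $Z$ of dimension $e$ and a semialgebraic family of sets, both over $K$. The points of $Z$ have $O(N^e)$ different patterns of membership in any $N$ sets of the family.

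**Fact 2** [15, 19]. Call a matrix $M$ with entries in $\{+,-\}$ *realisable* if there are reals with
$$\operatorname{sign}(\lambda_jx_i+\mu_j-y_i)=M_{ij}\quad\text{for all } i,j.$$
Deciding realisability is $\exists\mathbb R$-hard.

Fact 2 restates the hardness of simple stretchability (see also [12]). The rows are the sign vectors of the cells of a simple pseudoline arrangement. Straight lines cannot have more cells, so a realisation is a stretching.

## 3 Isli's algebras of directed lines

We give a d-line its *orientation* $\theta\in\mathbb R/2\pi\mathbb Z$ and its *offset* $p\in\mathbb R$. Its points satisfy $\langle z,\nu(\theta)\rangle=p$, where $\nu(\theta)$ is the left unit normal. By *similarities* we mean the group generated by:

1. rotations about the origin, which add a constant to $\theta$;
2. translations by a vector $v$, which add $\langle v,\nu(\theta)\rangle$ to $p$;
3. scalings, which multiply $p$ by a positive constant.

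The algebra $c\mathcal{PA}_t$ records the cyclic arrangement of three orientations and their opposites [11], and the order of parallel lines. The algebra $\mathcal{PA}_t$ also records the order of the intersection points of three pairwise crossing lines.

We use only three relations of $c\mathcal{PA}_t$: equal orientation, cyclic order of orientations, and equal orientation with smaller offset.

## 4 A criterion for hardness

**Definition 2.** A *copy* is a map $\varphi:U\to U(K)$ that sends each $R\in\Gamma$ into $R(K)$. Given a copy, a relation on $U(K)$ is *definable* if it has a pp definition with parameters from $\varphi(U)$.

**Definition 3.** A *scale* for a copy consists of:

1. a definable set $D\subseteq U(K)$;
2. a semialgebraic map $\pi:D\to K$ for which $\pi(u)<\pi(u')$ and $\pi(u)=\pi(u')$ are definable;
3. a real open interval $I$ and a strictly increasing map $\iota:I\to\pi(D\cap\varphi(U))$.

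Given $n$ scales, a subset of $K^n$ is called definable if it is the image of a definable subset of $D_1\times\dots\times D_n$. Its full preimage is then definable too. We may therefore use conjunction, projection, order and the constants $\iota(x)$ in definitions. We also write $\iota$ for the coordinatewise map.

**Definition 4.** A real analytic function is *separable* if, on some nonempty open set, it has the form $h(g_1(x_1)+\dots+g_n(x_n))$ with $h$ and the $g_i$ analytic.

**Theorem 1.** *Suppose that for every copy there are $n+1$ scales, a definable thin set $T\subseteq K^{n+1}$, and a non-separable analytic function of $n$ variables whose graph is mapped into $T$ by $\iota$. Then $\mathrm{CSP}(\Gamma)$ is $\exists\mathbb R$-complete.*

A copy is fixed in Sections 4.1 and 4.2.

### 4.1 Lifting real functions

An element $\xi\in K$ has *standard part* $\operatorname{st}\xi=x\in I$ if $\iota(x')<\xi<\iota(x'')$ whenever $x'<x<x''$ in $I$. Thus $\operatorname{st}\xi<\operatorname{st}\xi'$ implies $\xi<\xi'$.

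A *box* is a product $Q=\prod(a_i,b_i)$ with $a_i<b_i$ in $I_i$. Its *hull* is $Q^*=\prod(\iota a_i,\iota b_i)\subseteq K^n$. Every point of $Q^*$ has a standard part in the closure of $Q$. Every point with standard part in $Q$ lies in $Q^*$.

**Lemma 1.** *For every finite semialgebraic partition of $Q^*$, some sub-box of $Q$ has its hull inside one class.*

**Proof.** Divide $Q$ into $N^n$ boxes. By Fact 1, the boundaries of the classes meet only $O(N^{n-1})$ of their hulls. Any other hull is connected, so it lies in one class. ∎

A *lift* of a continuous function $F$, from $Q$ to the interval of a scale, is a definable function $F^*:Q^*\to K$ such that
$$\operatorname{st}F^*(\xi)=F(\operatorname{st}\xi)\quad\text{whenever }\operatorname{st}\xi\in Q.$$

**Lemma 2.** *If $\iota$ maps the graph of a continuous function $F$ into a definable thin set $T$, then $F$ has a lift on some sub-box.*

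**Proof.** Apply cell decomposition and Lemma 1. Over the hull of a sub-box, $T$ consists of the graphs of $C^1$ functions $G_1<\dots<G_s$, whose partial derivatives have constant sign, possibly zero. Each $G_j$ is definable: require $s$ increasing values in $T$ and select the $j$-th.

The sets $\{x:G_j(\iota x)=\iota F(x)\}$ cover the sub-box, so one of them is dense in a smaller box. Let $\xi$ have standard part $x$ in that box. Choose $x^-$ and $x^+$ in the dense set, arbitrarily near $x$, displaced in every coordinate in the direction in which $G_j$ weakly decreases and weakly increases, respectively. Then
$$\iota F(x^-)\le G_j(\xi)\le\iota F(x^+).$$
Continuity of $F$ gives $\operatorname{st}G_j(\xi)=F(x)$. ∎

Lifts can be restricted and composed, and constants can be substituted in them. We use two further operations.

1. **Smoothing.** By Lemma 1 we can shrink the box so that $F^*$ is $C^2$ and finitely many given rational expressions in its derivatives have constant sign. If a first partial derivative of $F$ has no zero, comparison of standard parts shows that the same derivative of $F^*$ has the same sign.
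2. **Solving.** Suppose that this holds for the variable $x_1$, and that $F(x_1,x')=y$. Let $\xi',\eta$ have standard parts $x',y$. For every small real $\varepsilon>0$, the value $\eta$ lies between the two values $F^*(\iota(x_1\pm\varepsilon),\xi')$. Hence $F^*(\xi_1,\xi')=\eta$ has a unique solution, with standard part $x_1$. So the implicit function has a lift near $(x',y)$.

Call an analytic function $f(t,a,b)$ on a box *twisted* if none of the following has a zero:
$$f_t,\qquad f_a,\qquad f_b,\qquad \tau=\partial_t(f_a/f_b).$$
View $f$ as a family of curves $t\mapsto f(t,a,b)$. Parametrise the curves through a fixed point by $a$. Their slope at that point has derivative
$$f_{ta}-f_{tb}f_a/f_b=f_b\,\tau\ne0.\tag{1}$$

**Lemma 3.** *If a non-separable analytic function $F$ has a lift, then some twisted function has a lift.*

**Proof.** Shrink the box so that each partial derivative $F_i$ vanishes everywhere or nowhere, and fix the variables of the first kind. At least two variables remain. Smooth the lift.

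Suppose that at least three remain. If $\partial_l(F_i/F_j)\ne0$ somewhere, with $i,j,l$ distinct, fix the other variables and shrink the box to obtain a twisted function.

Otherwise each $F_i/F_j$ depends only on $x_i$ and $x_j$. Freezing $x_l$ in $(F_i/F_l)(F_l/F_j)$ shows that it is a product of functions of one variable. Write $F_i/F_1=e_i(x_i)h_i(x_1)$ for $i>1$. The $h_i$ are proportional, because $F_i/F_j$ does not involve $x_1$. Thus $dF$ is proportional to a form $\sum g_i'(x_i)\,dx_i$, so $F$ is separable, a contradiction.

Now suppose that two variables remain. Near a point with $a=b$, define $f$ by
$$F(f(t,a,b),b)=F(t,a).$$
This function has a lift and nonzero first derivatives. Let $X(z,y)$ solve $F(X,y)=z$, and put $\lambda=-X_y/X_z$. Then
$$f_a/f_b=-\lambda(z,a)/\lambda(z,b),\qquad z=F(t,a).$$
If $\tau$ vanished identically, $\lambda$ would be a function of $z$ times a function of $y$. Then $X$, and hence $F$, would be separable. So $f$ is twisted on a sub-box. ∎

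### 4.2 Comparing slopes

**Lemma 4.** *Suppose that a twisted function $f$ has a lift. Then there are definable sets $\Phi_+,\Phi_-\subseteq K^4$ and semialgebraic functions $g_1^*,\dots,g_4^*$ such that:*

*(a) $\Phi_\pm(a_1,a_2,a_3,a_4)$ implies $\pm\big(g_1^*(a_1)g_2^*(a_2)+g_3^*(a_3)-g_4^*(a_4)\big)>0$;*

*(b) for every realisable $M$, the conjunction $\bigwedge_{i,j}\Phi_{M_{ij}}(a_1^i,a_2^j,a_3^j,a_4^i)$ has a solution.*

**Proof.**

*Step 1: the lift is twisted.* Smooth $f^*$ so that $\tau^*=\partial_t(f^*_a/f^*_b)$ has constant sign. Suppose that $\tau^*=0$. By monotonicity, each level set of $f^*(t,\cdot,\cdot)$ is a graph over an interval. Along it, every $f^*(t',\cdot,\cdot)$ has derivative zero. So two curves of the family $f^*$ that meet must coincide.

By (1), however, two real curves cross. The difference of their lifts takes both signs, so the lifts meet without coinciding. Therefore $\tau^*$ has no zero.

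*Step 2: a composite curve.* Let $(t_0,a_0,b_0)$ be the centre of the box, and write $\ell=(a_1,b_1,a_2,b_2,a_3,b_3)$. Solve successively for $t'$, $b'$ and $\beta$:
$$
\begin{aligned}
f(t',a_2,b_2)&=f(t,a_1,b_1),\\
f(t,a_0,b')&=f(t,a_3,b_3),\\
f(t,a,\beta)&=f(t',a_0,b').
\end{aligned}\tag{2}
$$
When $a=a_i=a_0$ and $b_i=b_0$ for all $i$, the solution is $t'=t$ and $b'=\beta=b_0$. So $\beta(t,\ell,a)$ is analytic on a small box $P\times A$ around this point. The same equations with $f^*$ define a $C^2$ lift $\beta^*$.

Differentiating $\beta_a=-f_a/f_b$ gives
$$\beta_{ta}=-\tau(t,a,\beta)\quad\text{wherever }\beta_t=0,\tag{3}$$
and likewise over $K$. As $\tau$ has constant nonzero sign, each $(t,\ell)$ admits at most one $a$ with $\beta_t=0$. Call this value *critical*. Since $\beta_t=0$ at the centre, we can shrink $P$ so that every real $(t,\ell)\in P$ has a critical value in $A$.

Partition $P^*$ into four classes: there is no critical value in $A^*$, or $\beta^*_{tt}$ is positive, zero or negative at that value. By Lemma 1, replace $P$ by a sub-box whose hull lies in one class.

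*Step 3: chords control the tangent.* Fix $\ell$ and $a$, and take $t_-<t<t_+$, all within $P^*\times A^*$. We claim that
$$\beta^*(t_-)<\beta^*(t)<\beta^*(t_+)\ \Longrightarrow\ \beta^*_t(t)>0.\tag{4}$$

Suppose not. By (3), a small change of $a$, if needed, makes $\beta_t^*(t)<0$ and keeps the two strict inequalities. Then $\beta^*$ has a local maximum in $(t_-,t)$ and a local minimum in $(t,t_+)$. The value $a$ is critical at both, with $\beta_{tt}^*\le0$ at the first and $\beta^*_{tt}\ge0$ at the second. So $P^*$ lies in the class "zero".

The critical value is then a $C^1$ function of $t$, with derivative $-\beta^*_{tt}/\beta^*_{ta}=0$. It always equals $a$, which makes $\beta^*$ constant in $t$. This contradiction proves (4). The same argument proves (4) with the inequalities on $\beta^*$ and $\beta_t^*$ reversed.

*Step 4: the tangent computes a product.* Choose a real point $(t^0,\ell^0)\in P$ with critical value $a_4^0$. From now on write $a_4$ for $a$.

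For $i=1,2,3$, let $a_i$ vary near $a_i^0$. Determine $b_i$ by requiring that the term of (2) containing $(a_i,b_i)$ keep its value, with $t$ and $t'$ held at their values for $(t^0,\ell^0)$. Then, at $t=t^0$, both $t'$ and $b'$ are constant, and $\beta$ depends only on $a_4$. Put
$$m_1=f_t(t^0,a_1,b_1),\quad m_2=f_t(t',a_2,b_2),\quad m_3=f_t(t^0,a_3,b_3),\quad m_4=f_t(t^0,a_4,\beta).$$
Each $m_i$ depends only on $a_i$, and has nonzero derivative by (1). Differentiating (2) in $t$ at $t^0$ gives
$$f_b(t^0,a_4,\beta)\,\beta_t=C_1\frac{m_1}{m_2}+C_2m_3+C_3-m_4,$$
with the constants
$$C_1=f_t(t',a_0,b')\ne0,\qquad C_2=\frac{f_b(t',a_0,b')}{f_b(t^0,a_0,b')}\ne0,\qquad C_3=-C_2f_t(t^0,a_0,b').$$
Set $g_1=m_1$, $g_2=C_1/m_2$, $g_3=C_2m_3+C_3$ and $g_4=m_4$. The same construction with $f^*$, starting from $\iota(t^0,\ell^0)$, gives lifts of the $b_i$ and functions $g_i^*$ satisfying the same identity.

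Let $\sigma$ be the common sign of $f_b$ and $f_b^*$. Define $\Phi_\pm$ by two conditions:

1. each $a_i$ lies in the hull of a fixed small interval around $a_i^0$;
2. there are $t_-<\iota t^0<t_+$, within the range of $P^*$, at which the values of $\pm\sigma\beta^*$ strictly increase.

These sets are definable, and (a) follows from (4).

For (b), take a realisation of $M$ and put $g_i^0=g_i(a_i^0)$. Criticality gives $g_1^0g_2^0+g_3^0=g_4^0$. For small real $\varepsilon>0$, choose real arguments with
$$
\begin{aligned}
g_1(a_1^i)&=g_1^0+\varepsilon x_i,& g_4(a_4^i)&=g_4^0+\varepsilon g_2^0x_i+\varepsilon^2y_i,\\
g_2(a_2^j)&=g_2^0+\varepsilon\lambda_j,& g_3(a_3^j)&=g_3^0-\varepsilon g_1^0\lambda_j+\varepsilon^2\mu_j.
\end{aligned}
$$
Then $g_1g_2+g_3-g_4=\varepsilon^2(\lambda_jx_i+\mu_j-y_i)$, so $\sigma\beta_t$ has sign $M_{ij}$. Real values $t_\pm$ near $t^0$ give the required strict inequalities for $\beta$. As $\beta^*$ is a lift, the inequalities persist after applying $\iota$ to the arguments. ∎

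### 4.3 Proof of Theorem 1

Take a variable $x_u$ for each $u\in U$. By Zorn's lemma there is a maximal set $\Pi$ of pp formulas in these variables that is finitely satisfiable in $U$ and contains every constraint true of the elements $u$.

Every solution $\varphi$ of $\Pi$ in some $U(K)$ is a copy. By transfer and maximality, every pp formula that it satisfies belongs to $\Pi$.

Apply Lemmas 2–4 to such a $\varphi$. The preimages of $\Phi_\pm$ have pp definitions with a finite tuple of parameters $\varphi(c)$. Let $\mathcal N(M)$ be the conjunction in Lemma 4(b), with the parameters replaced by the variables $x_c$ and all other variables existentially quantified. Two things follow.

1. By (b), $\mathcal N(M)\in\Pi$ for every realisable $M$.
2. Statement (a) is a first-order statement about $\varphi(c)$ and the finitely many elements of $K$ needed to define $\pi$ and the $g_i^*$. Quantify these elements existentially. This gives a formula $\psi(x_c)$ of ordered fields, true of $\varphi$. If a real tuple satisfies both $\psi$ and $\mathcal N(M)$, then $M$ is realisable.

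Every solution of $\Pi$, in every $K$, satisfies one of the formulas $\psi$ so obtained. By compactness there are a finite $\Pi_0\subseteq\Pi$ and formulas $\psi_1,\dots,\psi_r$ such that each real solution of $\Pi_0$ satisfies some $\psi_i$. Map $M$ to
$$\Pi_0\wedge\mathcal N_1(M)\wedge\dots\wedge\mathcal N_r(M).$$
This becomes a network once quantified variables are renamed apart and equated variables are identified. It can be built in polynomial time.

If $M$ is realisable, the formula is a finite part of $\Pi$, so it is satisfiable. Conversely, a solution satisfies some $\psi_i$ together with $\mathcal N_i(M)$, so $M$ is realisable. Fact 2 completes the proof. ∎

## 5 Reasoning about walls

In this section the universe $U$ and the group $G$ are one of the following:

1. the oriented $m$-dimensional affine subspaces (*flats*) of $\mathbb R^n$, where $0\le m<n$ and $n\ge2$, with the orientation-preserving rigid motions;
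2. the sphere $S^{n-1}$ of directions, where $n\ge3$, with the rotations.

For $m=0$ we mean ordinary points. Put $d=\dim U$.

**Definition 5.** A *wall* is a partition of $U^k$ into $G$-invariant semialgebraic relations $R_+,R_-,H$, where $R_+$ and $R_-$ are nonempty and open, and $H$ is the boundary of each.

**Theorem 2.** *$\mathrm{CSP}(R_+,R_-,H)$ is $\exists\mathbb R$-complete for:*

1. *every wall on flats that is not determined by the orientations of its arguments, in particular every wall on points;*
2. *every wall on directions, directed lines or oriented hyperplanes of $\mathbb R^n$, $n\ge3$.*

### 5.1 Positional walls

Call a covector at $u\in U$ *positional* if it is nonzero on some infinitesimal translation. On the sphere, call every nonzero covector positional.

**Lemma 5.** *The images of a positional covector under the stabiliser $G_u$ span the cotangent space, and lie on infinitely many lines.*

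**Proof.** For points and directions, the stabiliser acts as the full rotation group in dimension at least two.

For $m\ge1$, write nearby flats as graphs $x\mapsto q+Vx$. A covector is a pair $(\alpha,B)$ dual to $(q,V)$, and it is positional when $\alpha\ne0$. Translations along $u$ send it to $(\alpha,B-\alpha x_0^{\mathsf T})$, for arbitrary $x_0\in\mathbb R^m$. This gives infinitely many lines. Rotations of $\mathbb R^{n-m}$ act irreducibly. So the span contains all pairs $(0,B')$, and then all pairs. ∎

Stratify $H$, and let $H^\circ$ be the union of the $G$-images of its strata of dimension $kd-1$. Near each point of $H^\circ$, the set $H$ is an analytic hypersurface separating $R_+$ from $R_-$. The rest of $H$ has codimension at least two.

Write $(\omega_1,\dots,\omega_k)$ for the conormal at a point of $H^\circ$. The wall is *positional* if some $\omega_i$ is positional at some point. A second component is then positional at that point, because the conormal vanishes on infinitesimal motions of the whole tuple.

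Until the end of Section 5.2, assume that $\omega_1$ is positional somewhere. Write
$$Y=U^{k-1},\qquad W(y)=\{x:(x,y)\in H\}.$$
By transitivity, $H^\circ\to U$ is a submersion. Also, for every $x$, the slices $R_\pm(x,\cdot)$ have common boundary $H(x,\cdot)$.

By Lemma 5, through every $x$ pass hypersurfaces $W(y_1),\dots,W(y_d)$ with $(x,y_i)\in H^\circ$ and independent conormals. Move each $y_i$ along a one-parameter subgroup transverse to $W(y_i)$ at $x$. The resulting hypersurfaces are the level sets of a coordinate system near $x$. We call this the *grid* at $x$.

A *cell* is a finite intersection $C$ of sets $R_\pm(\cdot,y)$ with $y$ real. For a copy $\varphi$, let $C^\varphi$ be defined by the same constraints with parameters $\varphi(y)$. It contains $\varphi(C)$.

**Lemma 6.** *Let $\varphi$ be a copy, let $Z\subseteq U(K)^r$ be thin, and let $O\subseteq U^r$ be open and nonempty. There are cells such that $\prod C_i$ meets $O$ and $\prod C_i^\varphi$ misses $Z$.*

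**Proof.** Use the grids at the entries of a point of $O$, with $N+1$ hypersurfaces in each direction. They give $N^{dr}$ products of cells that meet $O$ and have different sign patterns. By Fact 1, $Z$ meets only $O(N^{dr-1})$ of the corresponding products over $K$. ∎

Call $x$ and $x'$ *twins* if, for every $y$, the tuples $(x,y)$ and $(x',y)$ lie in the same relation of the wall. The grids show that twin classes are discrete, hence finite.

If $x$ and $x'$ are not twins, some $y$ gives them opposite signs. Otherwise the open set $R_+(x,\cdot)$ would miss $R_-(x',\cdot)$ and its boundary, and so lie in $R_+(x',\cdot)$. By symmetry all the slices would agree.

### 5.2 Constructing scales

**Lemma 7.** *Let $\varphi$ be a copy. Every nonempty open subset of $U$ contains a nonempty open set $O$ with analytic coordinates $\kappa_1,\dots,\kappa_d$ and $d$ scales such that, for all $u\in O$,*
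$$\varphi(u)\in D_j\quad\text{and}\quad\pi_j(\varphi(u))=\iota_j(\kappa_j(u)).$$

**Proof.**

*Step 1: as many vertices as possible.* A *vertex* of $\mathbf y\in Y^d$ is a point $x\in\bigcap W(y_i)$. It is *simple* if all $(x,y_i)$ lie in $H^\circ$ and the $d$ conormals at $x$ are independent.

For $\mathbf y$ outside a thin set, all vertices are simple, and so there are finitely many. To see this, count dimensions over each $x$. The incident pairs $(x,\mathbf y)$ with some $(x,y_i)\notin H^\circ$ have dimension less than $\dim Y^d$. The others form a manifold of dimension $\dim Y^d$, whose projection to $Y^d$ is regular exactly at the simple vertices. Sard's theorem applies.

Let $s$ be the largest number such that an open set of tuples has exactly $s$ twin classes of vertices. Simple vertices exist and persist, so $s\ge1$. Choose such a tuple with all vertices simple, and representatives $x_1,\dots,x_s$. Choose cells $A_i\ni x_i$ so that any two impose opposite signs for some parameter. Every nearby tuple has a vertex in each $A_i$.

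The conormals at $x_1$ span the cotangent space, so one of them, say that of $y_d$, is positional. A second argument of $(x_1,y_d)$ then has a positional conormal. Call that argument $u$, write $y_d=y(u)$, and let $c$ list all other entries of $\mathbf y$.

Near $x_1$, the set $L=\bigcap_{i<d}W(y_i)$ is an arc. Parametrise it as $x(r)$, using a fixed local coordinate of $U$. It crosses $W(y(u))$ at one parameter $r=\kappa(c,u)$. The function $\kappa$ is analytic, and $d_u\kappa$ is a nonzero multiple of that positional conormal.

Restrict $(c,u)$ and $r$ to small neighbourhoods and orient the arc so that $x(r)\in A_1$, and $(x(r),y(u))$ has the sign of $r-\kappa(c,u)$.

*Step 2: one scale.* We show that every nonempty open set of these pairs contains a set $\{c\}\times O$, with $O$ open and nonempty, on which $\kappa(c,\cdot)$ has a scale as in the statement.

Let $Z$ consist of the tuples with more than $s$ classes of vertices or with $\dim L>1$. The first condition is thin by the choice of $s$. The second is thin because the incident tuples $(x,y_1,\dots,y_{d-1})$ have dimension at most $\dim Y^{d-1}+1$.

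Lemma 6 gives $c$, a connected open set $O$ and a cell $C\supseteq O$ such that $\{\varphi(c)\}\times C^\varphi$ misses $Z(K)$. Over $K$, interpret $L^\varphi$ and $y(u)$ with the parameters $\varphi(c)$.

The set $L^\varphi\cap A_1^\varphi$ has dimension at most one. Since twin classes are finite, it is a finite union of points and arcs, none containing two twins. (First split it by lexicographic rank within twin classes.) The points $\varphi(x(r))$, for $r\in\kappa(c,O)$, lie in this set. They are distinct, because their relations to the $\varphi(y(u))$ differ.

Two of them, with parameters $r_0<r_1$, therefore lie on one arc. Let $J$ be the sub-arc from the first to the second, parametrised by an interval of $K$. Let $D$ consist of the $u\in C^\varphi$ such that:

1. $(\varphi(c),u)$ has a vertex in each $A_i^\varphi$;
2. $R_-(\varphi(x(r_0)),y(u))$ and $R_+(\varphi(x(r_1)),y(u))$ hold.

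This set is definable. The $A_i^\varphi$ are disjoint unions of twin classes, and there are at most $s$ classes of vertices. So for $u\in D$, all vertices in $A_1^\varphi$ are twins.

By connectedness $W(y(u))$ meets $J$, and it follows that it does so exactly once. Let $\pi(u)$ be the parameter of this point. The sign along $J$ is negative before it and positive after it. Hence, for $u,u'\in D$,
$$
\begin{aligned}
\pi(u)=\pi(u')&\iff\exists x\in L^\varphi\cap A_1^\varphi:\ H(x,y(u'))\wedge H(x,y(u)),\\
\pi(u)<\pi(u')&\iff\exists x\in L^\varphi\cap A_1^\varphi:\ H(x,y(u'))\wedge R_+(x,y(u)).
\end{aligned}
$$

Shrink $O$ so that $\kappa(c,O)$ is an interval inside $(r_0,r_1)$. Then $\varphi(O)\subseteq D$. Equality and order of values of $\kappa$ imply the real versions of the two formulas, and $\varphi$ preserves these. So $\iota(\kappa(c,u))=\pi(\varphi(u))$ defines a strictly increasing map.

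*Step 3: $d$ scales.* By Lemma 5, we can move the configuration of Step 1 in $d$ ways so that $u$ goes to a prescribed point and the $d$ covectors $d_u\kappa$ are independent there. Independence survives small changes of $c$ and $u$. Apply Step 2 to the $d$ configurations in turn, each time inside the open set obtained before. ∎

### 5.3 Proof of Theorem 2

Suppose first that the wall is positional, and let $\varphi$ be a copy. Let $H'$ be the open part of $H^\circ$ where $\omega_1$ is positional. Its projections to $Y$ and to $U$ are open maps.

By Lemma 7, choose coordinate patches with $O_2\times\dots\times O_k$ inside the image of $H'$ in $Y$. Then choose a patch $O_1$ inside the image in $U$ of the part of $H'$ above this product. Thus $H'$ meets $\prod O_i$.

Let $T$ be the image, under the $kd$ maps $\pi$, of the part of $H(K)$ where they are all defined. It is definable and has dimension less than $kd$.

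Write $\xi$ for the coordinates on $O_1$ and $\eta$ for the others. After renumbering, a piece of $H'$ is a graph $\xi_1=F(\xi_2,\dots,\xi_d,\eta)$ with $d_\eta F\ne0$. The map $\iota$ sends this graph into $T$.

If $F$ were separable, a smaller piece would have an equation $g(\xi)=g'(\eta)$. On that piece the line spanned by $\omega_1$ would depend only on the first argument $x$. Elements of $G_x$ near the identity would fix this line. As $G_x$ has finitely many components, the line would have a finite orbit, contrary to Lemma 5. So Theorem 1 applies.

Since $H$ disconnects $U^k$, the set $H^\circ$ is nonempty. Every wall on points or directions is therefore positional.

It remains to consider a non-positional wall on flats. Let $\rho$ send a tuple to its tuple of orientations. This is an open map whose fibres are affine spaces. Every tangent space of $H^\circ$ contains the tangent space of the fibre, so $\rho(H^\circ)$ is thin. A generic fibre thus meets $H$ in codimension at least two, and cannot meet both $R_+$ and $R_-$.

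The open sets $\rho(R_+)$ and $\rho(R_-)$ are consequently disjoint. The open set $\rho^{-1}\rho(R_+)$ misses $R_-$ and its boundary, so it equals $R_+$. The same holds for $R_-$. The wall is thus determined by orientations, which proves part 1.

For directed lines and oriented hyperplanes, such a wall is the preimage of a wall on $S^{n-1}$, with the same consistent networks. This proves part 2. ∎

## 6 Reasoning about d-lines

**Definition 6.** Represent orientations in $[0,2\pi)$. A relation on d-lines is *decoupled* if it is a Boolean combination of conditions of two kinds:

1. $\sum n_i\theta_i>\alpha$, with the $n_i$ integers and $e^{\mathrm i\alpha}$ algebraic;
2. $\sum c_ip_i>0$, with the $c_i$ real algebraic.

**Theorem 3.** *Let a stratified calculus of d-lines be invariant under similarities and contain the relations of $c\mathcal{PA}_t$, padded with dummy arguments if necessary. If all its atoms are decoupled, its consistency problem is NP-complete. Otherwise it is $\exists\mathbb R$-complete.*

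The first assertion is proved in the Appendix. For the second we need two lemmas.

**Lemma 8.** *Let $E$ be a pp-definable relation of such a calculus. Let $\delta$ list some orientations of its arguments, and let $x$ list further orientations and some offsets. Suppose that:*

1. *the image of $E$ in the space of all $(\delta,x)$ is thin;*
2. *for every $\delta$ in a nonempty open set, some part of $E$ above $\delta$ projects onto the graph of a non-separable analytic function in the space of $x$, and the lines supplying offsets have constant orientations on this part.*

*Then the calculus is $\exists\mathbb R$-complete. The list $\delta$ may be empty.*

**Proof.** Let $\varphi$ be a copy. The three relations of Section 3 provide two kinds of scale:

1. an orientation scale, on the lines whose orientation lies between those of two lines in the image of $\varphi$;
2. an offset scale, on the lines with the orientation of one such line.

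In both cases $\varphi$ induces $\iota$.

The values of $\delta$ above which the image of $E(K)$ is not thin form a thin set. By Lemma 1, choose a real $\delta$ in the given open set whose image under $\iota$ avoids it. Fix these orientations by parameters, and restrict the coordinates in $x$ to their scales. The resulting set satisfies the hypothesis of Theorem 1. ∎

We shall use twice that $e^{\lambda x}$, for real $\lambda\ne0$, is not a semialgebraic function of $x$, or of $e^{\mathrm ix}$, on any interval.

**Lemma 9.** *Let $F$ be a separable analytic function on a box, with derivatives semialgebraic in the $x_i$ or in the $e^{\mathrm ix_i}$. Suppose that locally $F(x+sw)=F(x)+sw_0$, where $w_0$ and all entries of $w$ are nonzero. Then $F$ is affine.*

**Proof.** For two variables on which $F$ depends, the ratio $F_i/F_j=g_i'(x_i)/g_j'(x_j)$ is invariant under the shift. Hence $w_i(\log|g_i'|)'=w_j(\log|g_j'|)'$, and both sides are constant. The ratio is exponential in each variable, and so it is constant. Now $\sum w_iF_i=w_0$ makes every $F_i$ constant. ∎

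**Proof of Theorem 3.** Assume that Lemma 8 applies to no relation $E$. We show that every atom $S$ is decoupled.

Take a point where the projection of $S$ to the orientations has maximal rank $m$. Choose sets $B$ and $C$ of argument positions, with $|B|=m$, such that $(\theta_B,p_C)$ are local coordinates on $S$.

*Step 1: orientations are related linearly.* Locally, each other orientation is $\theta_j=F(\theta_B)$. The image of $S$ in these $m+1$ coordinates is thin, so $F$ is separable by Lemma 8. Rotation invariance and Lemma 9 make it affine. Its coefficients are rational, since $e^{\mathrm iF}$ is semialgebraic in the $e^{\mathrm i\theta_l}$.

By analytic continuation, the resulting integer relations hold on all of $S$. So the orientations lie in a coset $\Lambda$ of an $m$-dimensional subtorus.

*Step 2: offsets are related linearly.* Locally, each other offset is $p_j=F(\theta_B,p_C)$. If $F(\theta_B,\cdot)$ is not affine for some $\theta_B$, this holds for an open set of $\theta_B$. Lemma 9, with a translation parallel to none of the lines, makes these functions non-separable. Then Lemma 8 applies with $\delta=\theta_B$, a contradiction.

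Scaling removes the constant term, so
$$p_j=\sum_{i\in C}c_{ji}(\theta_B)\,p_i.\tag{5}$$

*Step 3: the coefficients are constant.* Suppose that $c=c_{ji}$ is not constant. By Step 1 and rotation invariance, we can choose $B$ to contain $i$, and to contain $j$ as well unless $\theta_j-\theta_i$ is constant on $S$.

The functions $(\theta_B,p_C)$ are local coordinates on a dense open subset of $S$. Derivatives with respect to them are meromorphic on the connected manifold $S$. So an identity between such derivatives holds either on no open set or wherever they are defined.

For $\theta_B$ outside a thin set, the fibre of $S$ is a manifold of dimension $|C|$ with at most $L$ components, for a constant $L$. Each component contains a point near which an equation (5) holds for every offset, with $c\ne0$. By analyticity, the component has constant orientations and is open in that linear subspace. Thus $c$ has finitely many nonzero *branches*, analytic near a generic $\theta_B$.

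Define a pp relation $E_N$ on tuples $s^1,\dots,s^N,\tilde s^1,\dots,\tilde s^N\in S$ by three conditions:

1. the $s^a$ have the same orientations, and the same lines in the positions $C\setminus\{i\}$;
2. the same holds for the $\tilde s^a$;
3. $s^a$ and $\tilde s^a$ have the same line in position $i$.

Put $\gamma=(\theta_B,\tilde\theta_{B\setminus\{i\}})$, $x_a=p_j(s^a)$ and $y_a=p_j(\tilde s^a)$. Let $T_N$ be the image of $E_N$ in these coordinates.

For generic $\gamma$, two indices $a,b$ that use the same pair of fibre components satisfy
$$y_a-y_b=\rho(\gamma)(x_a-x_b),\qquad\rho=\tilde c/c,$$
where $c$ and $\tilde c$ are the two branches. So $T_N$ is thin for $N>L^2$.

On the other hand, $T_1$ has interior. Indeed, (5) has a second nonzero coefficient, since otherwise translation invariance would give $\nu(\theta_j)=c\,\nu(\theta_i)$, and so $c=\pm1$. The corresponding offset can be varied independently in $s^1$ and $\tilde s^1$.

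Take the least $N$ for which $T_N$ is thin. Given a point of $T_{N-1}$ with generic $\gamma$, form an $N$-th pair by slightly changing $p_i$ in $s^1$ and $\tilde s^1$, within their components. Since $T_{N-1}$ has interior and there are finitely many branches, $T_N$ contains the graph of
$$y_N=y_1+\rho(\gamma)(x_N-x_1)\tag{6}$$
over some open box, for one branch $\rho$.

Let $\delta=(\theta_j,\tilde\theta_j)$ if $j\in B$, and $\delta=\theta_i$ otherwise. We claim that $\rho$ depends on a coordinate $\theta$ of $\gamma$ outside $\delta$. There are two cases.

1. If $c$ depends on some $\theta_l$ with $l\in B\setminus\{i,j\}$, take $\theta=\theta_l$.
2. Otherwise rotation invariance gives $j\in B$, with $c=c(\theta_i-\theta_j)$ and $\tilde c=\tilde c(\theta_i-\tilde\theta_j)$. If $\rho$ did not depend on $\theta_i$, the logarithmic derivatives of $c$ and $\tilde c$ would be equal, hence constant. Then $c$ would be exponential, hence constant. So take $\theta=\theta_i$.

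For the function (6), the ratio of the derivatives in $\theta$ and $y_1$ is $\rho_\theta\,(x_N-x_1)$. This depends on a third variable, so the function is not separable, for an open set of $\delta$. Lemma 8 applies, a contradiction.

*Step 4: the shape of an atom.* By analytic continuation, $S$ is open in $\Lambda\times V$ for a linear subspace $V$. Points with algebraic coordinates are dense in $S$, so $\Lambda\times V$ is decoupled.

The set $\overline S\setminus S$ is a union of atoms of smaller dimension. By induction on dimension, it is decoupled too. The linear conditions defining these two sets cut $[0,2\pi)^k\times\mathbb R^k$ into convex pieces. Since $S$ is open and closed in $(\Lambda\times V)\setminus(\overline S\setminus S)$, it is a union of such pieces. ∎

## 7 Use of the results

### 7.1 Calculi of points, and of lines in space

**Corollary 1.** *Consider a closed calculus, invariant under rigid motions, on points of $\mathbb R^n$ with $n\ge2$, or on directions, directed lines or oriented hyperplanes of $\mathbb R^n$ with $n\ge3$. If two of its atoms have nonempty interior, its consistency problem is $\exists\mathbb R$-complete.*

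**Proof.** Let $R_+$ be the interior of the closure of one of these atoms. Its exterior and its boundary are relations, and the three form a wall. Apply Theorem 2. ∎

The three-dimensional programme of [10] begins with a calculus of directions. Corollary 1 shows that this first step is already $\exists\mathbb R$-complete for every closed invariant calculus with two full-dimensional atoms.

In the plane there is room to extend $c\mathcal{PA}_t$ within NP. Perpendicularity, comparison of angles, midlines of parallel lines and comparison of the widths of strips are all decoupled.

### 7.2 Constraint propagation

A network is *atomic* if it assigns an atom to every $k$-tuple of variables.

**Corollary 2.** *Assume $\mathrm{NP}\ne\exists\mathbb R$. For the calculi of Corollary 1, and for the non-decoupled calculi of Theorem 3, consistency of atomic networks is not in NP. In particular, no polynomial propagation algorithm decides it.*

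**Proof.** Otherwise, guessing an atomic refinement would put the general problem in NP. ∎

### 7.3 Constraints on real numbers

**Corollary 3.** *If a thin semialgebraic relation $T\subseteq\mathbb R^{n+1}$ contains the graph of a non-separable analytic function, then $\mathrm{CSP}(<,T)$ is $\exists\mathbb R$-complete.*

**Proof.** In Theorem 1, take $D=K$, $\pi$ the identity and $\iota=\varphi$. ∎

For example, the two constraints $x<y$ and $z=x^2+xy$ suffice.

## 8 Related work

### 8.1 Hardness of particular calculi

Scivos and Nebel [18] proved NP-hardness for the double-cross calculus. Wolter and Lee [20] proved it for atomic networks of planar calculi that distinguish left from right. Lee [13] obtained $\exists\mathbb R$-completeness for several calculi of relative direction. Collinearity constraints [6] and sphere and dot product graphs [12] are also $\exists\mathbb R$-complete, and [17] lists many more examples. Hardness of $\mathcal{PA}_t$ itself follows directly from stretchability [15, 19].

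These proofs exploit specific relations, whereas Theorem 2 allows a wall of any shape and arity. Several earlier results are stronger in their own cases, since they need no boundary relation or hold for complete networks. Our reductions use the boundary relation and leave some tuples unconstrained.

### 8.2 Continuous constraint satisfaction

The closest general theorem is that of Miltzow and Schmiermann [14]. They show that addition and one well-behaved curved equation, with suitable unary constraints, give $\exists\mathbb R$-completeness. They suggest that a single ternary equation might suffice, apart from exceptions such as multiplication. Corollary 3 confirms this for non-separable semialgebraic equations when the order is also available.

### 8.3 Sources of the method

The use of slopes comes from the model theory of fields, in particular [16]. Separable functions are the classical exceptional case in web geometry [3] and in the Elekes–Rónyai theorem [8]. Maximal sets of pp formulas are a standard tool in positive model theory; see [5] for their use in constraint satisfaction.

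## 9 Conclusion and further work

We have shown that every invariant semialgebraic wall on points in dimension at least two, or on directed lines in dimension at least three, has an $\exists\mathbb R$-complete consistency problem. We have also classified the stratified, similarity-invariant refinements of $c\mathcal{PA}_t$. Three questions remain open here:

1. Does Theorem 2 hold with $R_+$ and $R_-$ alone?
2. What happens for calculi of points, or of lines in space, with only one full-dimensional atom?
3. How large are the fixed networks in our reductions? We obtain them by compactness, with no bound.

## Appendix: decoupled calculi are NP-complete

Hardness follows from the NP-completeness of cyclic ordering [9].

For membership, guess the truth values of the linear conditions in every constraint. Two independent systems of linear inequalities remain:

1. a system on the offsets, with coefficients in a fixed real number field;
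2. a system on the orientations, with integer coefficients and constant terms from a fixed list $\alpha_1,\dots,\alpha_q$ that includes $2\pi$.

Introduce a bounded slack variable for the strict inequalities, maximise it, and apply Cramer's rule. If the first system is solvable, it has a solution of polynomial size in the number field. If the second is solvable, it has a solution consisting of rational combinations of the $\alpha_j$, with coefficients of polynomial size.

Checking the latter requires the sign of an integer combination $\sum b_j\alpha_j$. The numbers $\mathrm i\alpha_j$ are logarithms of algebraic numbers. By Baker's theorem [1, Theorem 3.1], the combination is either zero or has absolute value at least $\max(2,|b_1|,\dots,|b_q|)^{-C}$, where $C$ depends only on the $\alpha_j$. Polynomially many digits therefore determine its sign. ∎
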